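# Exponential Gains from Bagging in kNN Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for ensemble kNN (ekNN) classifiers at best reproduce the rates of kNN. Yang, Shafaei and Lan (2026) saw signs of a real advantage under their Boltzmann margin and left its explanation open. We prove a finite-sample inequality that compares the two classifiers directly, in any separable metric space and with no smoothness, density or margin condition. If labels are noisy and kNN with $K$ neighbors errs at a point with probability $p$, then a bootstrap ensemble with order $\sqrt K$ members errs there with probability at most $Cp^{1+c/\sqrt K}$.

Two sharp separations follow. On every nontrivial noisy distribution where kNN converges exponentially, bagging with subsamples of size $\tilde n$ multiplies the excess error by $\exp(-\Theta(n/\sqrt{\tilde n}))$. In particular, an ensemble of constant-size classifiers is exponentially more accurate than optimally tuned kNN. On the Boltzmann-margin distributions of Yang et al., the gain from the bootstrap is unbounded exactly when the margin exponent exceeds 2.

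## 1 Introduction

Nearest neighbor rules have long been regarded as poor candidates for bagging (Breiman, 1996), and theory has largely agreed. The known rates for ekNN match those for kNN. Under classical smoothness conditions, even the best nonnegative reweighting of neighbors lowers the excess error by only about 8% (Samworth, 2012).

Those results concern polynomial rates. Yang, Shafaei and Lan (2026) study faster rates through *Boltzmann margin*, under which the mass near the decision boundary is exponentially small. Their bound for ekNN is weaker than their bound for kNN, yet ekNN appears to do better in their experiments. They pose this discrepancy as an open problem. Separate upper bounds for the two classifiers cannot resolve it. *Can an ensemble beat the best kNN classifier on the same distribution by more than a constant factor, and if so, when?*

We show that it can, and that the gain is governed by how rarely kNN errs. Bagging replaces the sharp cutoff at the $K$th neighbor by a gradual one. This reduces label noise, but it may add bias, and without smoothness the bias looks uncontrollable. Our main theorem shows that it costs the bootstrap only a constant factor, while the reduction in noise raises the error probability to a power greater than one. Table 1 lists the consequences.

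| Work | Conditions | ekNN error $R_e$ against kNN error $R$ |
|---|---|---|
| Samworth (2012) | smooth densities, Tsybakov | $R_e/R\to$ constant |
| Qiao et al. (2019) | Hölder, Tsybakov | upper bounds of equal order |
| Yang et al. (2026) | Hölder, minimal mass, Boltzmann | weaker upper bound for $R_e$ |
| Corollary 4.2 | none | $R_e\le C(R+e^{-AK})$ |
| Theorem 5.1 | noisy labels, $R$ exponentially small | $R_e/R=\exp(-\Theta(n/\sqrt{\tilde n}))$ |
| Theorem 5.3 | Boltzmann family, $\beta>2$ | $R_e/R=\exp(-\Theta(n^{\frac{\beta-2}{2\beta+4}}))$ |
| Theorem 5.3 | Boltzmann family, $\beta\le2$ | $R_e/R=\Theta(1)$ |

*Table 1: Comparisons of excess error. Here $n$ is the training size, $\tilde n$ the subsample size, $\beta$ the margin exponent and $A$ an arbitrary constant.*

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the comparison inequality, and Section 5 applies it under margin conditions. All proofs are in the appendices.

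## 2 Related Work

### 2.1 kNN Classification

Chaudhuri and Dasgupta (2014) analyze kNN in metric spaces by measuring balls through their probability mass, a device we also use. They obtain polynomial rates under Tsybakov margin and an exponential rate under Massart margin. Yang et al. (2026) give a near-exponential upper bound under Boltzmann margin, Hölder smoothness and a minimal mass condition.

Samworth (2012) expands the excess error of weighted nearest neighbor rules when the class densities are twice differentiable and cross transversally. The optimal nonnegative weights improve on the best kNN by a dimension-dependent factor. The improvement peaks at just over 8%, in dimension four.

### 2.2 Ensemble kNN Classification

An infinite ensemble is a weighted nearest neighbor rule (Hall and Samworth, 2005; Steele, 2009; Biau et al., 2010). Samworth (2012) computes the limiting error ratio of optimally bagged 1NN to optimal kNN. It is about 1.18 in dimension one and is below one from dimension three on. Xue and Kpotufe (2018) and Qiao et al. (2019) show that certain finite ensembles recover the polynomial rates of kNN. We know of no earlier comparison that holds for all distributions or that gives an exponential separation.

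### 2.3 Bagging Other Learners

The idea that bagging lowers variance by softening a hard threshold is due to Bühlmann and Yu (2002). It is the source of the gain here too. Soloff et al. (2024) prove that bagging gives stability without distributional assumptions. Qian et al. (2024) use votes over subsamples to turn polynomial tails of the excess risk into exponential ones. These results do not show an advantage over a full-sample learner that is already exponentially accurate.

## 3 Preliminaries

Let $\mathcal X$ be a separable metric space. Let $(X,Y)\in\mathcal X\times\{0,1\}$ have marginal $\mu$ and posterior $\eta(x)=\mathbb E[Y\mid X=x]$. The Bayes classifier is $\hat y_*=\mathbb I\{\eta\ge1/2\}$. The *noise level* is
$$\nu=\operatorname{ess\,inf}\,4\eta(X)(1-\eta(X)),$$
and a distribution is *noisy* if $\nu>0$. It is *nontrivial* if both $\{\eta>1/2\}$ and $\{\eta<1/2\}$ have positive mass.

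A distribution has a *Massart margin* if $\mu\{|\eta-1/2|\le t_*\}=0$ for some $t_*>0$. It has an $(\alpha,\beta,\gamma)$ *Boltzmann margin* (Yang et al., 2026) if
$$\mu\{|\eta-1/2|\le t\}\le\alpha\exp(-\gamma t^{-\beta})\quad\text{for all }t>0.$$

The training set $S$ has $n$ i.i.d. points. Each carries an independent uniform mark that breaks distance ties. The kNN classifier $\hat y$ averages the labels of the $K$ nearest points and thresholds at $1/2$.

The letters $c,C$ denote positive constants that may change between occurrences.

### 3.1 The Matched Ensemble

Given $S$, draw $m$ independent subsamples of size $\tilde n$. We allow sampling with replacement for $\tilde n\le n$ and without replacement for $\tilde n\le n/2$. Such $\tilde n$ are called *admissible*. The second scheme is that of Remark 5.2 in Yang et al. (2026). Put
$$\tau=n/\tilde n,\qquad k=\lceil K/\tau\rceil .$$
The ekNN classifier $\hat y_e$ averages the $k$-nearest-neighbor regression estimates from the $m$ subsamples and thresholds at $1/2$. We allow $m=\infty$. The *bootstrap* is the case $\tilde n=n$, $k=K$.

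The pointwise error probabilities, over all training randomness, are
$$p(x)=\Pr\{\hat y(x)\ne\hat y_*(x)\},\qquad p_e(x)=\Pr\{\hat y_e(x)\ne\hat y_*(x)\}.$$
The expected excess errors are $R=\int|2\eta-1|\,p\,d\mu$ and $R_e=\int|2\eta-1|\,p_e\,d\mu$.

## 4 Results for Arbitrary Distributions

The main theorem bounds the error of the ensemble by the actual error of kNN.

**Theorem 4.1.** *For every $\rho\in(0,1)$ and $A\ge1$ there are $c,C>0$, depending only on $\rho$ and $A$, with the following property. Let $K\le\rho n$, let $\tilde n$ be admissible, and let $m\ge\min\{K,\,C\tau\sqrt k/\nu\}$. Then for every distribution and every $x\in\mathcal X$,*
$$p_e(x)\le e^{C\tau}\Big(p(x)^{\,1+c\nu/\sqrt k}+e^{-AK}\Big).$$

To see where the terms come from, note that bagging spreads the cutoff over about $s=\tau\sqrt k$ ranks. The variance of the vote falls by a fraction of order $s/K\asymp1/\sqrt k$, which explains the exponent. The vote can also shift by order $s$, and a direct bound on that shift would erase the gain. However, the radius used by kNN is itself random, so kNN is already exposed to the same shifts. The proof charges them to $p(x)$ at a cost of $\exp(Cs^2/K)\le e^{C\tau}$.

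**Corollary 4.2.** *Let $K\le\rho n$.*

*(i) For every distribution, the bootstrap with $m\ge K$ satisfies $R_e\le C(R+e^{-AK})$, where $C=C(\rho,A)$.*

*(ii) If the distribution is noisy and $m\ge C\tau\sqrt k$, then for all $x$,*
$$p_e(x)\le e^{C\tau}p(x)^{\,1+c/\sqrt k},$$
*where $c,C$ depend only on $\rho$ and $\nu$.*

By (i), any upper bound on $R$ transfers to the bootstrap, whatever assumptions it rests on, up to a constant factor and the term $e^{-AK}$. By (ii), the bootstrap gains an unbounded factor wherever $\ln(1/p(x))$ is much larger than $\sqrt K$. In the setting of Samworth (2012), the excess error comes from points where $p(x)$ is of order one, so this gain does not appear.

### 4.1 Sharpness

The factor $e^{C\tau}$ cannot be removed, and a gain requires label noise and overlapping subsamples. With few subsamples, even the reduction in variance is lost.

**Proposition 4.3.** *Let $K\le n/2$, and let $k$ exceed a sufficiently large absolute constant.*

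*(i) If $m=\infty$ and $\tau\ge C$, there are a distribution with $\nu=3/4$ and a point $x$ such that $p(x)\le e^{-c\tau}$ and $p_e(x)\ge1/2$.*

*(ii) Suppose labels are deterministic and the distance between the two classes exceeds both of their diameters. If $m=\infty$ and $K=\tau k$ is odd, then $R_e\ge R$.*

*(iii) Suppose $\eta$ is a constant in $(0,1)$. An ensemble on $m$ disjoint subsamples has the same error as kNN with $mk$ neighbors. For independent subsamples drawn without replacement, with $K=\tau k$ and $m\le c\tau\sqrt k$, the ensemble's regression estimate has larger variance than that of kNN.*

The order $1/\sqrt k$ in the exponent is also optimal, by the lower bound in the next theorem.

## 5 Results under Margin Conditions

When kNN converges exponentially, the gain from bagging follows the same law on every nontrivial noisy distribution.

**Theorem 5.1.** *Fix a nontrivial noisy distribution. Let $K=K_n$ be any sequence such that $R\le e^{-an}$ for some $a>0$ and all large $n$. There are $c,C>0$ such that, for all large $n$, all admissible $\tilde n\ge C$ and all $m\ge Cn/\sqrt{\tilde n}$,*
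$$\exp\big(-Cn/\sqrt{\tilde n}\big)\le\frac{R_e}{R}\le\exp\big(-cn/\sqrt{\tilde n}\big).$$

The sequence $K_n$ may be the one that minimizes $R$ for the given distribution. The ordinary bootstrap improves on this oracle by a factor $e^{-\Theta(\sqrt n)}$. A large constant $\tilde n$ improves the error exponent itself.

**Corollary 5.2.** *Fix a nontrivial noisy distribution with a Massart or a Boltzmann margin. Suppose $\eta$ is Hölder and $\mu(B(x,r))\ge\min\{C_dr^d,1\}$ for all $x\in\mathcal X$ and $r>0$. Then for every sufficiently large fixed $\tilde n$ there are $c>0$ and $k=k_n\le\tilde n$ such that, with $m=n$,*
$$R_e\le e^{-cn}\min_{1\le K\le n}R\qquad\text{for all large }n.$$

The smoothness and mass conditions here are the standing assumptions of Yang et al. (2026). As the proof notes, under them a Boltzmann margin is in fact a Massart margin.

### 5.1 Boltzmann Margin without a Gap

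The distributions in the experiments of Yang et al. do not satisfy the mass condition, and they have mass arbitrarily close to the boundary. They take $\mathcal X=[0,1]$, $\eta(x)=x$ and density $\varphi(|x-1/2|)$, where for some $r_0\in(0,1/2)$
$$\varphi(t)\propto\min(t,r_0)^{-\beta-1}\exp\big(-\gamma\min(t,r_0)^{-\beta}\big).\tag{1}$$
For $t\le r_0$, the mass $\mu\{|\eta-1/2|\le t\}$ is a constant multiple of $\exp(-\gamma t^{-\beta})$.

**Theorem 5.3.** *Consider the distribution (1) with any $\beta,\gamma>0$. Fix $\rho\in(0,1)$, and let $K=\lfloor\rho n\rfloor$ and $\tau\le3$. There are $c,C>0$ such that, for large $n$ and $m\ge C\sqrt n$, we have $R=\exp(-\Theta(n^{\beta/(\beta+2)}))$ and*
$$c\exp\Big(-Cn^{\frac{\beta-2}{2\beta+4}}\Big)\le\frac{R_e}{R}\le C\exp\Big(-cn^{\frac{\beta-2}{2\beta+4}}\Big).$$

The theorem covers both the bootstrap and half-sampling. For $\beta\le2$, they change the error by a bounded factor. For $\beta>2$, they gain more than any power of $n$. As $\beta\to\infty$, the exponent $\frac{\beta-2}{2\beta+4}$ tends to the value $1/2$ that Theorem 5.1 gives under Massart margin.

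## 6 Conclusion and Discussion

Up to a term exponentially small in $K$, a large bootstrap ensemble loses at most a constant factor to kNN on any distribution. With noisy labels, it wins by an unbounded factor once kNN errs with probability $e^{-\omega(\sqrt K)}$. This establishes the advantage that Yang et al. suspected and locates its onset at $\beta=2$ in their model.

The results have limits. The constants are not optimized, and $m$ must grow with $K$, so we make no claim about their particular plots with $m=5$. Theorem 5.3 concerns one family of distributions. Finally, we treat ensembles that average regression estimates, and the comparison for majority votes remains open.

## References

- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
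- Biau, G., Cérou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *JMLR* 11.
- Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *NeurIPS*.
- Hall, P. and Samworth, R. J. (2005). Properties of bagged nearest neighbour classifiers. *JRSS B* 67.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Qian, H., Ying, D., Lam, H. and Yin, W. (2024). Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741.
- Qiao, X., Duan, J. and Cheng, G. (2019). Rates of convergence for large-scale nearest neighbor classification. *NeurIPS*.
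- Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40.
- Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Steele, B. M. (2009). Exact bootstrap k-nearest neighbor learners. *Machine Learning* 74.
- Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
- Xue, L. and Kpotufe, S. (2018). Achieving the time of 1-NN, but the accuracy of k-NN. *AISTATS*.
- Yang, L., Shafaei, S. and Lan, C. (2026). Near-exponential convergence rates for kNN classification based on Boltzmann margin. *UAI*; arXiv:2606.10361.

---

## Appendix A: Basic Results and Tools

### A.1 Reduction to a Label Sequence

Fix $x$. Give a training label the sign $+1$ if it equals $\hat y_*(x)$ and $-1$ otherwise. Give a training point at distance $r$ with mark $\xi$ the *position*
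$$\mu\{\operatorname{dist}(x,\cdot)<r\}+\xi\,\mu\{\operatorname{dist}(x,\cdot)=r\}.$$
Positions are i.i.d. uniform on $[0,1]$, and almost surely they order the points as the classifiers do.

Let $g(u)$ be the conditional mean of the signed label at position $u$, and put $\bar g(u)=u^{-1}\int_0^ug$. Then
$$1-g^2\ge\nu,\qquad|\bar g(u)-\bar g(u')|\le2|\ln(u/u')|.\tag{2}$$
Write $U_1<\dots<U_n$ for the sorted positions and $Z_i$ for their signed labels. Put $V_j=Z_1+\dots+Z_j$, with $V_0=0$. The density of $U_j$ is
$$b_j(u)=j\binom nj u^{j-1}(1-u)^{n-j}.$$
Given $U_j=u$, the sum $V_{j-1}$ is distributed as a sum of i.i.d. signs of mean $\bar g(u)$, independently of the points of rank at least $j$.

Let $V^{(l)}$ be the sum of the signed labels of the $k$ nearest points in subsample $l$, and put $\hat T=\frac\tau m\sum_{l}V^{(l)}$. Then
$$\Pr\{V_K<0\}\le p(x)\le\Pr\{V_K\le0\},\qquad\Pr\{\hat T<0\}\le p_e(x)\le\Pr\{\hat T\le0\}.$$

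### A.2 The Ensemble as a Random Cutoff

For a random integer $J$ with a fixed law $(\pi_j)$ and an independent copy $J'$, define
$$w_i=\Pr\{J\ge i\},\qquad T=\sum_j\pi_jV_j=\sum_iw_iZ_i,\qquad D=\sum_iw_i(1-w_i)=\tfrac12\mathbb E|J-J'|.\tag{3}$$

**Lemma A.1.** *Let $K\le\rho n$, $\delta\in(0,1)$ and $k\ge k_0(\rho,\delta)$. There is a $J$ for which the following hold, with constants depending only on $\rho$ and $\delta$.*

*(a) $|J-K|\le\delta K$, $\ |\mathbb EJ-K|\le C\tau$, $\ \mathbb E(J-K)^2\le3\tau^2k$ and $D\ge c\tau\sqrt k$.*

*(b) The mean $T^\circ=\mathbb E[\hat T\mid S]$ satisfies $|T^\circ-T|\le C\tau$, and for all real $\lambda$,*
$$\mathbb E[e^{\lambda(\hat T-T^\circ)}\mid S]\le\exp(C\lambda^2\tau^2k/m).$$

*(c) If $m\ge\tau\sqrt k$, then $p_e(x)\ge\frac12\Pr\{T<-C\tau k^{1/4}\}$.*

*Proof.* For large $k_0$ we have $k\le K\le\tau k\le2K$ and $k\le(1+\rho)\tilde n/2$. Let $B\sim\mathrm{Beta}(k,\tilde n-k)$, the $k$th smallest of $\tilde n-1$ uniforms. We first write $T^\circ=\sum_i\Pr\{J^\circ\ge i\}Z_i$ for a suitable $J^\circ$.

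*Without replacement.* The coefficient of $Z_i$ is the probability that, given point $i$ is drawn, fewer than $k$ nearer points are drawn. So $J^\circ$ is the $k$th smallest element of a uniform $(\tilde n-1)$-subset of $\{1,\dots,n-1\}$. Its law is $k+\mathrm{Bin}(n-\tilde n,B)$.

*With replacement.* Represent each draw as $\lceil n\xi\rceil$ with $\xi$ uniform. The coefficient of $Z_i$ is $n\int_{(i-1)/n}^{i/n}\Pr\{B>u\}\,du$. So $J^\circ=\lfloor nB+\xi'\rfloor$ with $\xi'$ uniform and independent of $B$.

In both cases $\mathbb EJ^\circ=\tau k\in[K,K+\tau)$, and $\mathbb E[J^\circ\mid B]$ is affine in $B$ with slope in $[n/2,n]$. Also $\mathbb E\operatorname{Var}(J^\circ\mid B)\le\tau k$ and $ck/\tilde n^2\le\operatorname{Var}B\le k/\tilde n^2$. Hence $\mathbb E(J^\circ-K)^2\le3\tau^2k$.

The density of $B$ is log-concave, so it is at most $C(\operatorname{Var}B)^{-1/2}$. By Jensen's inequality,
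$$\mathbb E|J^\circ-J^{\circ\prime}|\ge\tfrac n2\,\mathbb E|B-B'|\ge c\tau\sqrt k.\tag{4}$$
Let $J$ be $J^\circ$ clipped to the interval with endpoints $K\pm\lfloor\delta K\rfloor$. Then $\mathbb E|J-J^\circ|\le3\tau^2k/\lfloor\delta K\rfloor\le C\tau$. For large $k_0$ this gives (a), and it also gives $|T^\circ-T|\le C\tau$.

Now condition on $S$. Let $N$ count the points of the first subsample whose rank in $S$ is at most $K$, and let $V'$ be the sum of their signed labels. Then $k-1<\mathbb EN\le k$ and $|V^{(1)}-V'|\le|N-k|$.

For $t\le2k$, Bernstein's inequality bounds the probability that $N$ or $V'$ deviates from its mean by $t$ by $4e^{-ct^2/k}$. It applies without replacement too (Hoeffding, 1963, Theorem 4). Since $|V^{(1)}-\mathbb EV'|\le2k$, we get $\Pr\{|V^{(1)}-\mathbb EV'|\ge t\}\le Ce^{-ct^2/k}$ for all $t$. Thus $V^{(1)}-\mathbb EV^{(1)}$ is sub-Gaussian with variance proxy $Ck$, which proves (b).

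If $m\ge\tau\sqrt k$, then $\operatorname{Var}(\hat T\mid S)\le C\tau\sqrt k$. Chebyshev's inequality gives (c). ∎

### A.3 Other Tools

We need tail estimates that are accurate up to constant factors. The argument is classical (Bahadur and Ranga Rao, 1960; Talagrand, 1995).

**Lemma A.2.** *Let $\Sigma$ be a sum of independent variables in $[-1,1]$ and let $F(\theta)=\ln\mathbb Ee^{-\theta\Sigma}$. Let $0\le\theta\le\theta_0$ and $\sigma^2=F''(\theta)$. With constants depending only on $\theta_0$:*

*(a) $\Pr\{\Sigma\le0\}\le\mathbb Ee^{-2\theta\Sigma_+}\le Ce^{F(\theta)}/(1+\theta\sigma)$.*

*(b) If $\theta$ minimizes $F$ on $[0,\infty)$, $\sigma\ge C$ and $0\le r\le\sigma$, then*
$$\Pr\{\Sigma<-r\}\ge c\,e^{F(\theta)-\theta r}/(1+\theta\sigma).$$

*Proof.* Tilt the law by $e^{-\theta\Sigma-F(\theta)}$. The summands remain independent and $\Sigma$ has variance $\sigma^2$. By the Berry–Esseen theorem, its distribution function is within $C/\sigma$ of the matching normal one. In particular, every unit interval has tilted mass at most $C/\sigma$.

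The expectation in (a) is $e^{F(\theta)}$ times the tilted mean of $e^{-\theta|\Sigma|}$. That mean is at most $\min\{1,C/(\theta\sigma)\}$, which proves (a).

For (b), if $\theta=0$ then $\mathbb E\Sigma\le0$, and the normal approximation suffices. Otherwise the tilted mean of $\Sigma$ is zero. Put $y=y_0+\min\{1/\theta,\sigma\}$ with $y_0$ a large constant. The interval $[-r-y,-r)$ lies in $[-3\sigma,0]$ and has tilted mass at least $cy/\sigma\ge c/(1+\theta\sigma)$. On this interval $e^{\theta\Sigma}\ge ce^{-\theta r}$. Undoing the tilt gives (b). ∎

For a sign $Z$ of mean $z$, put $M(\theta,z)=\mathbb Ee^{-\theta Z}=\cosh\theta-z\sinh\theta$. For $\theta\in[0,\theta_0]$ we have $e^{-\theta_0}\le M\le e^{\theta_0}$ and
$$|\partial_\theta\ln M|\le1,\qquad\partial_\theta^2\ln M=\frac{1-z^2}{M^2}\in\big[e^{-2\theta_0}(1-z^2),\,1\big].\tag{5}$$

Let $\theta_u$ minimize $M(\cdot,\bar g(u))$ on $[0,\theta_0]$, and let $\psi(u)$ be the minimum. Then $\tanh\theta_u$ equals $\bar g(u)$ clipped to $[0,\tanh\theta_0]$. Also $\psi(u)\le1/\cosh\theta_u$, with equality if $\theta_u<\theta_0$. By (2), both $\theta_u$ and $\ln\psi(u)$ are $C$-Lipschitz in $\ln u$.

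If $K$ is large and $\theta_u<\theta_0$, then
$$\Pr\{V_K<0\mid U_K=u\}\asymp\Pr\{V_K\le0\mid U_K=u\}\asymp\frac{\psi(u)^K}{1+\theta_u\sqrt K}\ge c\,e^{-K\theta_u^2}.\tag{6}$$
For $\bar g(u)\ge0$, this is Lemma A.2 applied to $V_{K-1}$, whose tilted variance is $K-1$, together with $|V_K-V_{K-1}|=1$. For $\bar g(u)<0$, it follows by comparison with fair signs.

Finally, we use the Gaussian isoperimetric inequality for strongly log-concave laws (Bakry and Ledoux, 1996; Caffarelli, 2000). Here $\Phi$ is the standard normal distribution function.

**Lemma A.3.** *Let a probability measure on an interval have density $e^{-f}$ with $f''\ge1$. If a set has measure $\Phi(-z)$, then its $r$-neighborhood has measure at least $\Phi(-z+r)$.*

## Appendix B: Proofs for Arbitrary Distributions

### B.1 Comparison for a General Cutoff

**Proposition B.1.** *Given $\rho\in(0,1)$ and $A\ge1$, there are positive constants $\delta,c_0,\kappa,c,C$ with the following property. Let $K\le\rho n$, $h\ge1$ and $\nu\in[0,1]$. Suppose that $1-g^2\ge\nu$ on*
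$$I=\big[c_0K/n,\ \min\{K/(c_0n),\,1-c_0\}\big].$$
*Let $J$ satisfy $|J-K|\le\delta K$, $|\mathbb EJ-K|\le h$ and $\mathbb E(J-K)^2\le hK$. With the notation (3), suppose that*
$$\mathbb E[e^{-\lambda\hat T}\mid S]\le\exp\big(-\lambda T+\lambda h+\lambda^2(h+\kappa\nu D)\big)\quad\text{for all }\lambda\ge0.\tag{7}$$
*Then, with $q=\Pr\{V_K<0\}$,*
$$\Pr\{\hat T\le0\}\le e^{Ch}\big(q^{1+c\nu D/K}+e^{-AK}\big).$$

*Proof.* The claim is trivial for bounded $K$, so assume $K$ is large. Set
$$\theta_0=2A+3,\qquad\kappa=e^{-2\theta_0}/16,\qquad\delta_0=\min\{1/20,(1-\rho)/2\},$$
$$K_0=\lceil0.9K\rceil,\qquad K_1=\lfloor(1+\delta_0)K\rfloor\le(1+\rho)n/2.$$
We will choose $\delta\le\delta_0$, so that $K_0<J\le K_1$ and $D\le K$.

Let $\mathcal F=\sigma(U_i:i>K_0)$ and $\bar z=\bar g(U_{K_0+1})$. Put $z_i=\bar z$ for $i\le K_0$ and $z_i=g(U_i)$ for $i>K_0$. The first $K_0$ labels enter $T$ and $V_j$, $j\ge K_0$, only through their sum. So given $\mathcal F$ we may treat the $Z_i$ as independent signs with means $z_i$. Define
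$$F_j(\theta)=\sum_{i\le j}\ln M(\theta,z_i),\qquad F_T(\theta)=\sum_i\ln M(\theta w_i,z_i).$$

**Step 1: Discarding rare events.** Let $\Omega=\{U_{K_0+1}\in I,\ U_{K_1}\in I\}$. Binomial tail bounds give
$$\Pr\{U_{K_0+1}<c_0K/n\}\le(ec_0K/K_0)^{K_0},\qquad\Pr\{U_{K_1}>1-c_0\}\le2^nc_0^{(1-\rho)n/2},$$
$$\Pr\{U_{K_1}>K/(c_0n)\}\le e^{2K-K/(2c_0)}.$$
Fix $c_0$ so small that $\Pr(\Omega^c)\le3e^{-AK}$.

If $\bar z>\tanh\theta_0$, then $M(\theta_0,\bar z)\le2e^{-\theta_0}$. In this case (7) with $\lambda=\theta_0$ gives
$$\Pr\{\hat T\le0\mid\mathcal F\}\le\exp\big(Ch+K-0.9K(\theta_0-\ln2)+0.15K\theta_0\big)\le e^{Ch-AK}.$$
It remains to treat the event $\Omega\cap\{\bar z\le\tanh\theta_0\}$.

**Step 2: Averaging over labels.** Work on this event, and let $\hat\theta$ minimize $F_K$ on $[0,\theta_0]$. If $\bar z\ge-1/2$, then $F_K''\ge cK$ and $F_T''\ge cK$ on $[0,\theta_0]$, by (5). If $\bar z<-1/2$, then $F_K'(0)\ge0.35K$ and $\hat\theta=0$. In both cases, for a constant $c_1\in(0,1]$,
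$$F_K(\theta)-F_K(\hat\theta)\ge c_1K(\theta-\hat\theta)^2\qquad(0\le\theta\le\theta_0).\tag{8}$$

Combining (7) at $\lambda=2\hat\theta$ with the trivial bound $1$ gives
$$\Pr\{\hat T\le0\mid S\}\le\exp\big(Ch+4\kappa\nu D\hat\theta^2\big)\,e^{-2\hat\theta T_+}.$$
Whenever $0<w_i<1$ we have $U_i\in I$, so $\partial_\theta^2\ln M(\theta,z_i)\ge16\kappa\nu$. Strong convexity and $M(0,z)=1$ give, for every $i$,
$$\ln M(\hat\theta w_i,z_i)\le w_i\ln M(\hat\theta,z_i)-8\kappa\nu\,w_i(1-w_i)\hat\theta^2.$$
Summing over $i$ yields $F_T(\hat\theta)\le\sum_j\pi_jF_j(\hat\theta)-8\kappa\nu D\hat\theta^2$. By Lemma A.2(a),
$$\Pr\{\hat T\le0\mid\mathcal F\}\le e^{Ch}\prod_j\left[\frac{e^{-4\kappa\nu D\hat\theta^2}}{1+\hat\theta\sqrt K}\,e^{F_j(\hat\theta)}\right]^{\pi_j}.\tag{9}$$

We next give each factor its own tilt. Put
$$\varepsilon=\frac{c_1\kappa\nu D}K\le\frac{c_1}{16},\qquad a(\theta)=\frac{e^{-\varepsilon K\theta^2}}{1+\theta\sqrt K}.$$
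Take any $\theta\in[0,\theta_0]$ and write $\xi=|\theta-\hat\theta|\sqrt K$. Since $|F_j'-F_K'|\le|j-K|$, inequality (8) gives
$$F_j(\hat\theta)\le F_j(\theta)-c_1\xi^2+\frac{\xi|j-K|}{\sqrt K}\le F_j(\theta)-\frac{c_1\xi^2}2+\frac{(j-K)^2}{2c_1K}.$$
Since $2K\hat\theta^2\ge K\theta^2-2\xi^2$, the fraction in (9) is at most $a(\theta)(1+\xi)e^{c_1\xi^2/8}$. The $j$th bracket is therefore at most $Ce^{C(j-K)^2/K}a(\theta)e^{F_j(\theta)}$. Choosing $\theta=\theta_{U_j}$ in that bracket gives
$$\Pr\{\hat T\le0\mid\mathcal F\}\le e^{Ch}\prod_j\Psi_j^{\pi_j},\qquad\Psi_j=a(\theta_{U_j})\,e^{F_j(\theta_{U_j})}.\tag{10}$$

**Step 3: Averaging over positions.** We now move every cutoff $j$ back to $K$. The first-order cost is linear in $j-K$, so it cancels on averaging over $J$. Define
$$Q=\int_Ia(\theta_u)\,\psi(u)^K\,b_K(u)\,du,\qquad\ell(u)=\ln\frac{(n-K)\,u\,\psi(u)}{K(1-u)}.$$
On $I$, the function $\ell$ is bounded by $C$ and is $C$-Lipschitz in $\ln u$. We claim that for $r=|j-K|\le\delta K$,
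$$\mathbb E\big[\mathbb I_\Omega\,\Psi_j\,e^{(K-j)\ell(U_K)}\big]\le Ce^{Cr^2/K}Q.\tag{11}$$

From $b_{i+1}(u)/b_i(u)=(n-i)u/(i(1-u))$ we get
$$b_j(u)\,\psi(u)^j\,e^{(K-j)\ell(u)}\le e^{Cr^2/K}\,b_K(u)\,\psi(u)^K.\tag{12}$$
On $\Omega$ we have $(K-j)\ell(U_K)\le(K-j)\ell(U_j)+Cr|\ln(U_j/U_K)|$. After using this bound, replace $\mathbb I_\Omega$ by $\mathbb I\{U_j\in I\}$. By the tower property, we may also replace $e^{F_j(\theta_{U_j})}$ by $\prod_{i\le j}M(\theta_{U_j},g(U_i))$.

Condition on $U_j=u\in I$. The factor with $i=j$ is at most $C\psi(u)$. The product of the other factors has mean $\psi(u)^{j-1}$. Tilting by this product makes the $j-1$ inner points i.i.d. on $[0,u]$ with density proportional to $M(\theta_u,g(\cdot))$. The outer points remain uniform on $[u,1]$. By (12), it suffices to prove that under this tilted law
$$\mathbb E\exp\big(Cr|\ln(u/U_K)|\big)\le e^{C'r^2/K}.\tag{13}$$

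This is trivial for $j=K$. Otherwise let $E_1,E_2,\dots$ be independent standard exponentials. Recall that minus the logarithm of the $l$th smallest of $N$ uniforms has the law of $\sum_{i=l}^NE_i/i$.

*Case $j>K$.* Let $H$ be the distribution function of a tilted inner point. Since $yH'(y)/H(y)\ge e^{-2\theta_0}$ almost everywhere on $(0,u)$,
$$\ln\frac u{U_K}\le e^{2\theta_0}\ln\frac1{H(U_K)}\overset d=e^{2\theta_0}\sum_{i=K}^{j-1}\frac{E_i}i.$$

*Case $j<K$.* Here
$$\ln\frac{U_K}u\le\frac{U_K-u}u\le\frac n{c_0K}\ln\frac{1-u}{1-U_K}\overset d=\frac n{c_0K}\sum_{i=n-K+1}^{n-j}\frac{E_i}i.$$

In both cases $|\ln(u/U_K)|$ is stochastically at most $(C/K)(E_1+\dots+E_r)$. The left side of (13) is thus at most $(1-C_2r/K)^{-r}$, for a constant $C_2$ that does not depend on $\delta$. Taking $\delta=\min\{\delta_0,1/(2C_2)\}$ proves (13), and hence (11).

Now write
$$\prod_j\Psi_j^{\pi_j}=e^{(\mathbb EJ-K)\ell(U_K)}\prod_j\big(\Psi_je^{(K-j)\ell(U_K)}\big)^{\pi_j}.$$
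Hölder's inequality, (10), (11) and Step 1 give
$$\Pr\{\hat T\le0\}\le e^{Ch}\big(Q+e^{-AK}\big).\tag{14}$$

**Step 4: Comparing $Q$ with $q$.** Define $L$ by $e^{-L}=\max\{q,e^{-AK}\}$. By (14), it suffices to show
$$Q\le e^{-AK}+Ce^{-(1+c\varepsilon)L}.\tag{15}$$
Let $\zeta>0$ be a small constant, chosen below. Since $Q\le1$, we may assume that $L\ge L_0(\zeta)$ for a large constant $L_0(\zeta)$. Put
$$G=\{u\in I:\theta_u\le\zeta\sqrt{L/K}\}.$$
Positions with $\theta_u=\theta_0$ contribute at most $(\cosh\theta_0)^{-K}\le e^{-AK}$ to $Q$. By (6), the remaining positions outside $G$ contribute at most $Cqe^{-\varepsilon\zeta^2L}$. So (15) follows once we prove
$$\Pr\{U_K\in G\}\le e^{-(1+\zeta/2)L}.\tag{16}$$

Use the coordinate $v=\sqrt{2(n-K)u}$. In it, $U_K$ has density proportional to
$$v^{2K-1}\Big(1-\frac{v^2}{2(n-K)}\Big)^{n-K},$$
which satisfies the hypothesis of Lemma A.3. Let $G^+$ be the neighborhood of $G$ of radius $r=\zeta\sqrt L$ in this coordinate.

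On $I$ we have $v\ge c\sqrt K$, while $r\le\zeta\sqrt{AK}$. For small $\zeta$, the Lipschitz property of $\theta_u$ therefore gives $\theta_u\le C\zeta\sqrt{L/K}<\theta_0$ on $G^+$. By (6),
$$e^{-L}\ge q\ge c\,e^{-C_3\zeta^2L}\Pr\{U_K\in G^+\},$$
where $C_3$ does not depend on $\zeta$.

Write $\Pr\{U_K\in G\}=\Phi(-z)$. Lemma A.3 gives $\Phi(-z+r)\le Ce^{-(1-C_3\zeta^2)L}$. For small $\zeta$ and $L\ge L_0(\zeta)$, this forces $z>r$ and
$$(z-r)^2/2\ge(1-2C_3\zeta^2)L\ge L/2.$$
Hence, if $\zeta\le1/(4C_3)$,
$$z^2/2\ge(z-r)^2/2+r(z-r)\ge(1-2C_3\zeta^2+\zeta)L\ge(1+\zeta/2)L.$$
Since $\Phi(-z)\le e^{-z^2/2}$, this proves (16). ∎

### B.2 Theorem 4.1 and Corollary 4.2

Take $\delta$ from Proposition B.1 and $k_0$ from Lemma A.1. If $k<k_0$, then $K\le k_0\tau$, and the bound in Theorem 4.1 is at least one for $C\ge Ak_0$.

Otherwise take $J$ from Lemma A.1. The coefficient $C\tau^2k/m$ in part (b) is at most $C\tau$ when $m\ge K$. It is at most $\kappa\nu D$ when $m\ge C'\tau\sqrt k/\nu$ with $C'$ large. So Proposition B.1 applies with $h=C\tau$. Since $D/K\ge c/\sqrt k$ and $q\le p(x)$, the theorem follows. The proof uses the noise bound only on $I$.

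Corollary 4.2(i) follows by integrating over $x$. For (ii), each label takes each value with conditional probability at least $\nu/4$, so $p(x)\ge(\nu/4)^K$. Take $A=2\ln(4/\nu)$ and $c\le1$. Then $e^{-AK}\le p(x)^2$ is absorbed into the first term. ∎

### B.3 Proposition 4.3

(i) Let $s=\frac12\mathbb E(J^\circ-K)_+$. Since $\mathbb EJ^\circ\ge K$, inequality (4) and the second moment bound give $s\asymp\tau\sqrt k$. In particular $s<K$.

Take $\mu$ uniform on $[0,1]$, $x=0$ and $\eta(0)=3/4$. Elsewhere set $\eta=(1+g)/2$, where $g=0$ on $(0,(K-s)/n]$, $g=1/2$ on $((K-s)/n,K/n]$, and $g=-1/2$ beyond $K/n$.

Let $N_j$ count the positions below $j/n$, and let $V_j'$ be the sum of their signed labels. Both have variance at most $j$, and $|V_j-V_j'|\le|N_j-j|$. Also $\mathbb EV_j'\le s/2-(j-K)_+/2$, with equality at $j=K$.

Bernstein's inequality gives $p(0)\le3e^{-cs^2/K}\le e^{-c\tau}$ for large $\tau$. On the other hand, the $L^1$ distance from $T^\circ$ to the number $\sum_j\Pr\{J^\circ=j\}\,\mathbb EV_j'\le-s/2$ is at most $2\sqrt{\tau k}$. Markov's inequality gives $\Pr\{T^\circ\ge0\}\le C/\sqrt\tau\le1/2$.

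(ii) For almost every $x$, the signed labels are a run of $+1$ followed by a run of $-1$. Thus $V_j$ is concave in $j$. Since $\mathbb EJ^\circ=K$, Jensen's inequality gives $T^\circ\le V_K$. So the ensemble errs whenever kNN does.

(iii) With disjoint subsamples, the ensemble averages $mk$ i.i.d. labels, as kNN does. With independent subsamples, the coefficient of $Z_i$ in $\hat T$ has law $(\tau/m)\mathrm{Bin}(m,w_i^\circ/\tau)$, where $w_i^\circ=\Pr\{J^\circ\ge i\}$. These coefficients sum to $K$ and are independent of the labels. Since $\tau\ge2$,
$$\frac{\operatorname{Var}\hat T}{\operatorname{Var}Z_1}=\sum_i\Big((w_i^\circ)^2+\frac{w_i^\circ(\tau-w_i^\circ)}m\Big)\ge K-C\tau\sqrt k+\frac{K\tau}{2m}.$$
This exceeds $K=\operatorname{Var}V_K/\operatorname{Var}Z_1$ when $m\le c\tau\sqrt k$. ∎

## Appendix C: Proofs under Margin Conditions

### C.1 Theorem 5.1

**The size of $K$.** Since $p(x)\ge(\nu/4)^K$, the assumption on $R$ forces $K\ge cn$.

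Next, by symmetry assume $\mathbb E(2Y-1)\le0$, and take $x$ with $\eta(x)>1/2$. Then $V_n$ is a sum of i.i.d. signs with nonpositive mean, and $V_K\le V_n+n-K$. So $p(x)$ is at least the probability that a sum of $n$ fair signs is below $-(n-K)$. This is $e^{-o(n)}$ along any subsequence with $K/n\to1$, which contradicts the assumption on $R$.

Hence $cn\le K\le\rho n$ for some $\rho<1$ and all large $n$. In particular, $k\asymp\tilde n$ and $\tau\sqrt k\asymp n/\sqrt{\tilde n}$.

**A uniform bound on $p$.** We claim that for large $n$,
$$p(x)\le e^{-an/2}\quad\text{for almost every }x\text{ with }\eta(x)\ne1/2.\tag{17}$$
It suffices to prove this along any subsequence with $K/n\to\rho_*\in(0,1)$. Choose $\theta_0$ with $\tanh\theta_0>\sqrt{1-\nu}$. Then (6) holds at all positions, and uniformly in $x$,
$$p(x)=n^{O(1)}\binom nK\int_0^1u^{K-1}(1-u)^{n-K}\psi_x(u)^K\,du.$$
The $n$th root of the integrand converges, uniformly in $(x,u)$, to $(u\psi_x(u))^{\rho_*}(1-u)^{1-\rho_*}$. These limits are equicontinuous in $u$, because $\sqrt\nu\le\psi_x\le1$ and $\ln\psi_x$ is uniformly Lipschitz in $\ln u$. So the $n$th root of the integral converges, uniformly in $x$, to their maximum over $u$.

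It follows that $p(x)^{1/n}$ converges uniformly in $x$. Since $R\le e^{-an}$, its limit is at most $e^{-a}$ almost everywhere on $\{\eta\ne1/2\}$. This proves (17).

**Upper bound.** By Corollary 4.2(ii) and (17),
$$R_e\le R\exp\big(Cn/\tilde n-cn/\sqrt{\tilde n}\big).$$
The second term in the exponent dominates once $\tilde n$ exceeds a large constant.

**Lower bound.** We have $T\le V_K+\mathbb E|J-K|\le V_K+C\tau\sqrt k$. By Lemma A.1(c), $p_e(x)\ge\frac12\Pr\{V_K<-r\}$ for a positive integer $r\le C\tau\sqrt k$. For large $\tilde n$ we have $r\le K/4$.

Given $U_K$, the sum $V_{K-1}$ is distributed as a sum of i.i.d. signs that take each value with probability at least $\nu/4$. The ratio of consecutive binomial probabilities shows that, for integers $y\ge-K/2$,
$$\Pr\{V_{K-1}\le y\}\le C\Pr\{V_{K-1}\le y-2\}.$$
Iterating gives
$$\Pr\{V_K<-r\}\ge\Pr\{V_{K-1}\le-r-2\}\ge e^{-Cr}\Pr\{V_{K-1}\le1\}\ge e^{-Cr}p(x).$$
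Integrating over $x$ completes the proof. ∎

### C.2 Corollary 5.2

Let $|\eta(x)-\eta(x')|\le\lambda\operatorname{dist}(x,x')^\upsilon$. Suppose a Boltzmann margin holds and $|\eta(x)-1/2|\le t$ at some $x$. On the ball of radius $(t/\lambda)^{1/\upsilon}$ about $x$ we have $|\eta-1/2|\le2t$, so
$$\min\{C_d(t/\lambda)^{d/\upsilon},1\}\le\alpha\exp(-\gamma(2t)^{-\beta}).$$
This fails for small $t$. Hence a Massart margin $t_*$ holds in either case.

Balls of radius $(t_*/2\lambda)^{1/\upsilon}$ have mass at least some $u_0>0$. So for almost every $x$ we have $g\ge t_*$ on $[0,u_0]$. With $K=\lfloor u_0n/2\rfloor$, Hoeffding's inequality gives $R\le Ce^{-cn}$, as in Chaudhuri and Dasgupta (2014).

The minimizing sequence $K_n$ therefore satisfies the hypothesis of Theorem 5.1. That theorem allows $m=n$ when $\tilde n$ is a large constant. ∎

### C.3 Theorem 5.3

By symmetry, consider $x=1/2+t$ with $0<t\le1/2$. We use the notation of Proposition B.1 with $A=1$. For large $n$, the interval $I$ lies in a fixed compact subset of $(0,1)$.

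**The label profile.** Extend $\varphi$ by zero beyond $1/2$. It is bounded, and on each interval $[c,1/2]$ it is Lipschitz and bounded below.

Let $u\in I$, and let $r$ be the radius of the ball about $x$ with mass $u$. Since the density is bounded, $r\ge c$ and $|r-t|\le1/2-c$. By symmetry of the density,
$$u\,\bar g(u)=\int_{|r-t|}^{r+t}2y\,\varphi(y)\,dy.$$
The part of the integration interval inside $[0,1/2]$ has length between $ct$ and $2t$, and its right endpoint is at least $c$. Hence $ct\le\bar g(u)\le Ct$ on $I$.

For $t$ below a small constant $t_0$, both $r-t$ and $r+t$ lie in $[c,1/2]$. So on $I$,
$$|g(u)|=\frac{|2(r+t)\varphi(r+t)-2(r-t)\varphi(r-t)|}{\varphi(r+t)+\varphi(r-t)}\le Ct\le\frac12.\tag{18}$$

**Pointwise bounds.** Hoeffding's inequality, (6) and $\Pr(\Omega^c)\le3e^{-K}$ give
$$p(x)\le Ce^{-cnt^2}\ \text{ for all }t,\qquad p(x)\ge ce^{-Cnt^2}\ \text{ for }t\le t_0.\tag{19}$$
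For $t\le t_0$, inequality (18) lets us run the proof of Theorem 4.1 with $\nu=3/4$. This gives
$$p_e(x)\le C\big(p(x)^{1+c/\sqrt n}+e^{-K}\big).\tag{20}$$
For $t>t_0$, Proposition B.1 with $\nu=0$ and $h=C\sqrt n$ gives $p_e(x)\le e^{-cn}$.

**The dominant region.** Put $t_n=n^{-1/(\beta+2)}$ and $L_n=nt_n^2=t_n^{-\beta}$. Integrating the lower bound in (19) over $t\in[t_n/2,t_n]$ gives $R\ge e^{-CL_n}$. Splitting the integral at $t_n$ gives $R\le e^{-cL_n}$. This proves the stated order of $R$.

Let $\Lambda$ be a large constant. The region $t<t_n/\Lambda$ has mass at most $C\exp(-\gamma\Lambda^\beta L_n)$. On $t>\Lambda t_n$, both $p$ and $p_e$ are at most $C\exp(-c\Lambda^2L_n)$ for large $n$. Fix $\Lambda$ so that these regions contribute at most $R^2\le Re^{-cL_n}$ to each of $R$ and $R_e$.

Since $\sqrt n\,t_n^2=n^{(\beta-2)/(2\beta+4)}$, it remains to prove that
$$c\,e^{-C\sqrt n\,t^2}\le\frac{p_e(x)}{p(x)}\le C\,e^{-c\sqrt n\,t^2}\qquad\text{for }t_n/\Lambda\le t\le\Lambda t_n.\tag{21}$$
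The upper bound follows from (19) and (20).

**The lower bound.** Condition on $\mathcal F$ and work on $\Omega$, where $|z_i|\le Ct$ for all $i\le K_1$. On $[0,1]$, both $F_T$ and $F_K$ have second derivative of order $n$, and their derivatives at zero are $O(nt)$. So their minimizers $\hat\theta_T$ and $\hat\theta_K$ on $[0,\infty)$ are $O(t)$.

We have $\sum_i|w_i-\mathbb I\{i\le K\}|=\mathbb E|J-K|\le C\sqrt n$. Together with (5) and $|\partial_\theta\ln M(\theta,z)|\le|z|+\theta$, this gives
$$|F_T'(\theta)-F_K'(\theta)|\le C\sqrt n\,(t+\theta).$$
Therefore
$$|\hat\theta_T-\hat\theta_K|\le Ct/\sqrt n,\qquad|F_T(\hat\theta_T)-F_K(\hat\theta_K)|\le C\sqrt n\,t^2.$$
Apply Lemma A.2(b) to $T$ with $r=Cn^{1/4}$, and Lemma A.2(a) to $V_K$. Since $\hat\theta_Tr\le C(1+\sqrt n\,t^2)$, we obtain on $\Omega$
$$\Pr\{T<-Cn^{1/4}\mid\mathcal F\}\ge c\,e^{-C\sqrt n\,t^2}\Pr\{V_K\le0\mid\mathcal F\}.$$
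By Lemma A.1(c),
$$p_e(x)\ge c\,e^{-C\sqrt n\,t^2}\big(p(x)-3e^{-K}\big).$$
In the range of (21), inequality (19) gives $3e^{-K}\le p(x)/2$ for large $n$. This proves (21) and the theorem. ∎
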